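# A short proof of the bandelet approximation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Pennec and Mallat proved that $M$ parameters in a best bandelet frame approximate a $\mathbf C^\alpha$ geometrically regular image with squared error $O(M^{-\alpha})$. Such an image is $\mathbf C^\alpha$ away from finitely many $\mathbf C^\alpha$ edges, which do not meet tangentially if $\alpha>1$, and it may be blurred by a compactly supported $\mathbf C^\alpha$ kernel. We give a short proof for the same dictionary, uniformly in the blur, and for the whole range $1\le\alpha<p$, where $p$ is the number of vanishing moments. The edge is straightened exactly, so that the error in the flow becomes an $\mathbf L^2$ perturbation. The significant bandelets are then selected from two tensor product spaces, and Bessel's inequality disposes of the others. The frame constructed in the proof does not depend on the blurring kernel.

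**Key words.** bandelets, wavelets, nonlinear approximation, blurred edges

**AMS subject classifications.** 41A25, 42C40

## 1. Introduction

A jump along a curve slows the squared error of an $M$-term wavelet approximation from $M^{-\alpha}$, the optimal rate for $\mathbf C^\alpha$ images, to $M^{-1}$. Le Pennec and Mallat [8] recovered the rate $M^{-\alpha}$ for images with $\mathbf C^\alpha$ edges by means of *bandelets*, which are elongated wavelets sheared along the edges. Their main result [8, Theorem 4.3] has no logarithmic loss, and it holds uniformly over an unknown blur. This paper gives a simpler proof of it.

Much of the argument in [8] is spent on the interaction of the blurring scale with the flow, the segmentation, and the two scales of a bandelet. Three changes remove most of this work.

- The image is straightened along the true edge. Passing to the quantized flow costs an $\mathbf L^2$ error that is bounded in one line. No higher derivative of the flow is estimated, and sharp edges need no artificial blurring.
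- The retained bandelets are those of one isotropic tensor product space, together with those of one anisotropic space that lie near the edge. No individual bandelet coefficient is estimated. This replaces the sums over pairs of scales, and the four scale regimes, of [8, Lemmas 3.4 and 3.5].
- The segmentation is refined toward a finite set of points and ignores the blur. One estimate, rescaled, covers all squares except a bounded number of negligible ones. It replaces the separate analyses of regular, edge, and junction squares.

Section 2 states the image model and discusses earlier work. It also makes the boundary convention explicit: if the image is continued by zero, its four sides count as edges. Section 3 proves the estimate over one band, and section 4 deduces the main theorem. The appendices contain the proofs of four elementary lemmas. No result of [8] is assumed. Apart from basic analysis, we use only the standard properties of wavelets on an interval listed in section 3.1.

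## 2. Image model and earlier work

Throughout the paper,
$$1\le\alpha<p,\qquad m=\lceil\alpha\rceil-1,\qquad q=\frac2{\alpha+1},\qquad\text{so that}\quad \alpha q=2-q .$$
For a function $u$ on a set $U$, let $[u]_\alpha$ be the largest Hölder constant, with exponent $\alpha-m$, of its derivatives of order $m$ along segments contained in $U$. The norm $\|u\|_{\mathbf C^\alpha(U)}$ is the maximum of $[u]_\alpha$ and of the sup norms of the derivatives of order at most $m$. Since only segments in $U$ are used, $u$ may jump across a curve that has been removed from $U$.

**Definition 2.1** (after [8, Definition 4.2]). *Let $\Gamma$ be a finite union of compact curves of finite length with $\mathbf C^\alpha$ arc length parameterizations. If $\alpha>1$, assume that they meet neither themselves nor each other tangentially. Put $\Lambda=\mathbb R^2\setminus\Gamma$. A function $f$ is $\mathbf C^\alpha$ geometrically regular if, for some $\tilde f\in\mathbf C^\alpha(\Lambda)$, either*

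- *$f=\tilde f$, in which case we set $s=0$, or*
- *$f=\tilde f\star h$, where $h\in\mathbf C^\alpha$ is supported in $[-s,s]^2$ and $[h]_\alpha\le s^{-2-\alpha}$.*

The image is the restriction of $f$ to $[0,1]^2$. The model is set in the plane because the convolution and the bands use values outside the square, a point left implicit in [8]. If the image is a window on a larger scene, the edges may meet its sides in any way. If $\tilde f$ is continued by zero, the sides belong to $\Gamma$ and the nontangency condition applies to them too.

We write
$$A=\|\tilde f\|_{\mathbf C^\alpha(\Lambda)},\qquad A_1=\|\tilde f\|_{\mathbf C^1(\Lambda)},$$
and assume $A>0$. The notation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $\alpha$, on the fixed one-dimensional bases, and on the edges. It never depends on $\tilde f$, $h$, $s$, or the threshold $T$.

For $s>0$, write $h=s^{-2}h_1(\cdot/s)$. Then $h_1$ is supported in $[-1,1]^2$ and $[h_1]_\alpha\le1$, so $\|h_1\|_{\mathbf C^\alpha}\lesssim1$. In all cases $\|f\|_\infty\lesssim A_1\lesssim A$.

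The model without blur goes back to Korostelev and Tsybakov [7]. Donoho's wedgelets [5] treat sharp edges with $\alpha\le2$ by minimizing a penalized error over quadtrees, and the same principle selects the best bandelet frame. Curvelets [1] reach the optimal rate for $\alpha=2$ up to a logarithmic factor. After [8], Peyré and Mallat [9] obtained the rate $M^{-\alpha}$ for a different dictionary, built by applying Alpert transforms to wavelet coefficients. Their theorem is used for estimation in [6], and [4] contains a recent review.

The present proof keeps four ideas from [8]:

- comparing the best frame with one explicit frame;
- refining the quadtree near junctions;
- separating the bandelets near the edge from the others;
- using the change of variables (A.2) below, with the associated length $s^{1/\alpha}$.

## 3. Approximation over a band

### 3.1. Bandelet bases and their tensor product subspaces

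We describe the bases attached to $\Omega=[0,1]^2$. Those of other squares follow by translation and dilation.

On an interval of length between 1 and 3, we use an orthonormal wavelet basis with $p$ vanishing moments, such as that of [2]. Its *scales* are $t=t_0,t_0/2,t_0/4,\dots$, where $t_0\le1$ is a constant. The approximation spaces $V_t\subset V_{t/2}$ have dense union in $\mathbf L^2$, and $W_t=V_{t/2}\ominus V_t$. The spaces $V_t$ and $W_t$ have orthonormal bases $\{\phi_{t,k}\}_k$ and $\{\psi_{t,k}\}_k$ with the following properties.

- $V_t$ contains the polynomials of degree less than $p$.
- Each $\phi_{t,k}$ and $\psi_{t,k}$ is $O(t^{-1/2})$ and is supported in an interval of length at most $Kt$, for a constant $K$.
- At scale $t$, the number of these supports that meet an interval of length $\ell$ is $O(1+\ell/t)$.

The orthogonal projection $P_t$ onto $V_t$ is therefore local and uniformly bounded on $\mathbf L^\infty$. It also fixes the polynomials of degree less than $p$, so
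$$|u-P_tu|(x)\lesssim\inf_{\deg\pi<p}\ \sup_{|x'-x|\le Kt}|u-\pi|(x'). \tag{3.1}$$

A vertically parallel flow is specified by a function $g$ on $[0,1]$ with $|g'|\le2$. Let $R=[0,1]\times[-\max g,\,1-\min g]$. The area preserving shear $(x,y)\mapsto(x,y+g(x))$ maps $R$ onto the narrowest band parallel to the flow that contains $\Omega$. This band lies in $[0,1]\times[-2,3]$.

Consider the orthonormal basis $\mathcal B$ of $\mathbf L^2(R)$ formed by the coarse functions $\phi_{t_0,k}(x)\phi_{t_0,k'}(y)$ and, for each scale $t$, by the following functions *of level $t$*:
$$\psi_{t,k}(x)\phi_{t,k'}(y),\qquad \psi_{t',k}(x)\psi_{t,k'}(y)\quad(t'\ge t),\qquad \phi_{t_0,k}(x)\psi_{t,k'}(y).$$
The *bandelet basis* of the band is $\mathcal B_g=\{e(x,y-g(x)):e\in\mathcal B\}$. It does not change when a constant is added to $g$. Horizontally parallel flows are obtained by exchanging $x$ and $y$.

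The functions of level $t$ span $(V_{t/2}\otimes V_{t/2})\ominus(V_t\otimes V_t)$. For two scales $b\le a$,
$$V_a\otimes V_b=(V_a\otimes V_a)\oplus\bigoplus_{b<t\le a}V_a\otimes W_t , \tag{3.2}$$
and each summand is spanned by elements of $\mathcal B$. Hence *every element of $\mathcal B$ either belongs to $V_a\otimes V_b$ or is orthogonal to it.*

We measure sparsity in an orthonormal family $\mathcal B'$ by
$$E_T(u,\mathcal B')=\sum_{e\in\mathcal B'}\min\big(|\langle u,e\rangle|^2,T^2\big).$$
For any function $v$ and any finite set $S\subset\mathcal B'$, comparing term by term and using Bessel's inequality gives
$$E_T(u,\mathcal B')\le T^2\,\#S+2\sum_{e\notin S}|\langle v,e\rangle|^2+2\|u-v\|^2. \tag{3.3}$$

### 3.2. Approximation of a horizon model

In this subsection $\alpha>1$, $\varepsilon=\min(1,\alpha-1)$, and $\Omega^*=[-15,16]^2$.

**Definition 3.1.** *A geometrically regular function is a horizon model around $\Omega$ if $\Gamma\cap\Omega^*$ is contained in the graph of a function $c:[-15,16]\to\mathbb R$ with $|c'|\le3/2$ and $\|c'\|_{\mathbf C^{\alpha-1}}\le H$.*

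The set $\Gamma\cap\Omega^*$ may be empty, and $s$ may be much larger than $\Omega$. In this subsection and in Appendix A, constants depend on the edges only through $H$.

**Theorem 3.2.** *Let $\alpha>1$ and let $f$ be a horizon model around $\Omega$. If $g(0)=c(0)$ and $|g'-c'|\le1/2$ on $[0,1]$, then for every $T>0$,*
$$E_T(f,\mathcal B_g)\lesssim A^qT^{2-q}+A_1^2\sup_{[0,1]}|g-c| .$$

The proof works with the exactly straightened image
$$F(x,y)=f(x,y+c(x)),\qquad (x,y)\in R.$$
Since $|g-c|\le1/2$, the argument $y+c(x)$ stays in $[-3,4]$. The next lemma, proved in Appendix A, describes the regularity of $F$.

**Lemma 3.3.** *Under the hypotheses of Theorem 3.2, suppose that $A=1$ and put $\bar s=\min(s,1)$. Then:*

(i) *$|F|\lesssim1$, and $\|F\|_{\mathbf C^\alpha}\lesssim1$ on each of the rectangles $R\cap\{\pm y>3\bar s\}$;*

(ii) *$|F(x,y)-F(x',y)|\lesssim|x-x'|^\varepsilon$ for $y\ne0$;*

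(iii) *if $s>0$, then $[F(\cdot,y)]_\alpha\lesssim\bar s^{-1}$ and $[F(x,\cdot)]_\alpha\lesssim\bar s^{-\alpha}$.*

The central step is that these three properties imply sparsity.

**Proposition 3.4.** *Let $F$ satisfy (i)–(iii) for some $s=\bar s\in[0,1]$. For every real $N\ge1$ there is a set $S\subset\mathcal B$ such that*
$$\#S\lesssim N,\qquad\sum_{e\notin S}|\langle F,e\rangle|^2\lesssim N^{-\alpha}.$$

*Proof of Proposition 3.4.* Let $P_{a,b}=P_a^xP_b^y$ be the projection onto $V_a\otimes V_b$, where $b\le a$. Write
$$F-P_{a,b}F=(F-P_a^xF)+P_a^x(F-P_b^yF).$$
Applying (3.1) and Taylor's formula in each variable gives, almost everywhere,
$$|F-P_{a,b}F|\lesssim a^\alpha\qquad\text{where }|y|>3s+Kb, \tag{3.4}$$
$$|F-P_{a,b}F|\lesssim\min\big(a^\alpha/s,\ a^\varepsilon\big)+\min\big((b/s)^\alpha,\ 1\big)\qquad\text{on }R. \tag{3.5}$$
If $s=0$, each minimum is its second entry.

*Choice of $S$.* Put $\sigma=\max(s,N^{-\alpha})$ and $L=1+\log N$, and define $n$ by
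$$\sigma n^{-2\alpha}=N^{-\alpha}.$$
Then $1\le n\le N^{1/2}$, and $\sigma=s$ whenever $n>1$. The number $n$ is the number of samples that we take across the blurred edge. Let $\delta$, $a$, and $b$ be the largest scales not exceeding, respectively,
$$N^{-1/2},\qquad (n+L)/N,\qquad \sigma/n .$$
These three numbers are bounded above, so rounding them to scales changes them by bounded factors. Since $\sigma/n=n^{2\alpha-1}N^{-\alpha}$ lies between $N^{-\alpha}$ and $n/N$,
$$N^{-\alpha}\lesssim b\le a\lesssim N^{-1/2}.$$

Call an element of level $t$ *near* if its support meets the strip $|y|\le3s+Kt$, and *far* otherwise. Let $S$ consist of all elements in $V_\delta\otimes V_\delta$ and all near elements in $V_a\otimes V_b$.

*Size of $S$.* An element of $V_a\otimes V_b$ of level $t$ has $t>b$. If it is near, there are $O(1+s/t)$ choices for its factor in $y$. For each of them, there are at most $\dim V_a\lesssim1/a$ choices for its factor in $x$. Summing over the scales,
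$$\#S\lesssim\delta^{-2}+\frac1a\sum_{t>b}\Big(1+\frac st\Big)\lesssim N+\frac{L+n}{a}\lesssim N .$$

*Discarded energy.* By (3.2), an element outside $S$ is either far and of level $t\le\delta$, or orthogonal to $V_a\otimes V_b$.

A far element $e$ of level $t$ satisfies $\langle F,e\rangle=\langle F-P_{t,t}F,e\rangle$. By (3.4), $|F-P_{t,t}F|\lesssim t^\alpha$ on the union of the supports of these elements. Bessel's inequality bounds their total energy by $Ct^{2\alpha}$. The sum over $t\le\delta$ is $O(N^{-\alpha})$.

The elements orthogonal to $V_a\otimes V_b$ have total energy $\|F-P_{a,b}F\|^2$. We check that both minima in (3.5) are $O(n^{-\alpha})$. For the second, this is trivial if $n=1$, and otherwise $b/s\le1/n$. For the first,
$$\frac{a^\alpha}s\lesssim\frac{(n/N)^\alpha}{\sigma}=n^{-\alpha}\quad\text{if }n>L,\qquad\quad a^\varepsilon\lesssim\Big(\frac LN\Big)^\varepsilon\lesssim L^{-\alpha}\le n^{-\alpha}\quad\text{if }n\le L .$$
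The strip $|y|\le3s+Kb$ has area $O(\sigma)$ in $R$. Using (3.5) inside it and (3.4) outside it,
$$\|F-P_{a,b}F\|^2\lesssim\sigma n^{-2\alpha}+a^{2\alpha}\lesssim N^{-\alpha}.\qquad\square$$

*Proof of Theorem 3.2.* Let $F_g(x,y)=f(x,y+g(x))$, so that $E_T(f,\mathcal B_g)=E_T(F_g,\mathcal B)$. If $T>A$, this is at most $\|F_g\|^2\lesssim A^2\le A^qT^{2-q}$. We may therefore assume that $T\le A$.

For $x\in[0,1]$, the function $f(x,\cdot)$ has sup norm and variation $O(A_1)$ on $[-3,4]$. Indeed, on a vertical segment of $\Omega^*$, the function $\tilde f$ is $A_1$-Lipschitz apart from at most one jump. If $s<1$, the resulting variation bound passes to $f$ by integration against $h$. If $s\ge1$, differentiating $h$ gives $|\nabla f|\lesssim A_1$.

A translation by $d$ changes a function, in $\mathbf L^1$ norm, by at most $|d|$ times its variation. Applying this on each vertical line,
$$\|F_g-F\|^2\le\|F_g-F\|_\infty\|F_g-F\|_1\lesssim A_1^2\sup|g-c| . \tag{3.6}$$
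Apply Lemma 3.3 and Proposition 3.4 to $F/A$, with $N=(A/T)^q$. By (3.3),
$$E_T(F_g,\mathcal B)\lesssim T^2N+A^2N^{-\alpha}+A_1^2\sup|g-c| .$$
The first two terms both equal $A^qT^{2-q}$. $\square$

## 4. Approximation in a best bandelet frame

### 4.1. The dictionary

We recall the dictionary $\mathcal D_{T^2}$ of [8, section 4.2]. A quadtree partitions $[0,1]^2$ into dyadic squares $\Omega_i$ of width at least $T^2$. The undivided square is always allowed. Each $\Omega_i$ carries an orthonormal family $\mathcal B_i$, which is either its separable wavelet basis or the bandelet basis of a vertically or horizontally parallel flow. The frame is $\mathcal F=\bigcup_i\mathcal B_i$.

On a square of width $r$, a flow is expanded in orthogonal scaling functions $\theta_{\kappa,k}$ at a scale $\kappa=rt\ge T^2$. They have the support and polynomial reproduction properties of section 3.1, and they satisfy
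$$\|\theta_{\kappa,k}\|_\infty\lesssim1,\qquad\|\theta_{\kappa,k}\|^2\gtrsim\kappa,\qquad\|\theta_{\kappa,k}'\|_\infty\lesssim\kappa^{-1}.$$
The flow is *admissible* if $|g'|\le2$ and, up to an additive constant,
$$g=\sum_k\beta_k\theta_{\kappa,k},\qquad\beta_k\in T^2\mathbb Z,\qquad|\beta_k|\le C_\theta r .$$
Here $C_\theta r$ bounds the projection coefficients of all functions of modulus at most $2r$. The dictionary is finite.

Thresholding in $\mathcal F$ produces
$$f_M=\sum_i\mathbf 1_{\Omega_i}\sum_{e\in\mathcal B_i,\ |\langle f,e\rangle|\ge T}\langle f,e\rangle\,e .$$
It uses $M=M_S+M_G+M_B$ parameters. The number $M_S$ counts the inner nodes of the quadtree, $M_G$ counts the directions, scales, and coefficients of the flows, and $M_B$ counts the retained terms. A *best frame* minimizes over $\mathcal D_{T^2}$ the Lagrangian
$$\mathcal L(f,T,\mathcal F)=T^2M+\sum_i\sum_{e\in\mathcal B_i,\ |\langle f,e\rangle|<T}|\langle f,e\rangle|^2=T^2(M_S+M_G)+\sum_iE_T(f,\mathcal B_i).$$
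On $\Omega_i$, the error $f-f_M$ is the restriction of the sum of the discarded orthogonal terms. Every frame therefore satisfies
$$\|f-f_M\|_{\mathbf L^2([0,1]^2)}^2+T^2M\le\mathcal L(f,T,\mathcal F). \tag{4.1}$$

### 4.2. The main theorem

**Theorem 4.1** (Le Pennec and Mallat). *Let $1\le\alpha<p$, let $f$ be $\mathbf C^\alpha$ geometrically regular in the sense of Definition 2.1, and put $A_f=\max(A,A_1^{\alpha+1})$. For every $T>0$, thresholding in a best frame of $\mathcal D_{T^2}$ gives*
$$\|f-f_M\|_{\mathbf L^2([0,1]^2)}^2\le C\,A_f^2\,M^{-\alpha},\qquad M\le C\,A_f^{2/(\alpha+1)}\,T^{-2/(\alpha+1)} .$$
*Once $\alpha$ and the one-dimensional bases are fixed, $C$ depends only on the edge geometry.*

These bounds imply (4.11) and (4.12) of [8], because the constant $C_f$ there is at least $A_f$ and the length factors there are at least 1. In that statement the $\mathbf C^1(\Lambda)$ norm is printed with $f$, whereas the other theorems of [8] have $\tilde f$. Our proof works with the smaller of the two norms, since either one bounds $f$ and the variation used in (3.6).

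As in [8], it suffices to exhibit one good frame.

**Proposition 4.2.** *Under the hypotheses of Theorem 4.1, there is a frame $\mathcal F\in\mathcal D_{T^2}$ such that*
$$\mathcal L(f,T,\mathcal F)\lesssim A_f^q\,T^{2-q}.$$
*It depends only on the edges, $\alpha$, $T$, and $\min(1,A)$.*

*Proof of Theorem 4.1.* A best frame satisfies the bound of Proposition 4.2. By (4.1),
$$M\lesssim A_f^qT^{-q},\qquad \|f-f_M\|^2\lesssim A_f^qT^{\alpha q}.$$
Hence $M^\alpha\|f-f_M\|^2\lesssim A_f^{q(\alpha+1)}=A_f^2$. $\square$

The frame is built from three lemmas, proved in Appendix B. The first provides the squares, the second provides the flows, and the third covers $\alpha=1$, where edges need not have tangents.

**Lemma 4.3.** *Let $\alpha>1$ and $0<\tau\le1$. There is a quadtree whose squares have width at least $\tau$, with $O(1)$ nodes of each width, that has the following property. If a leaf of width at least $2\tau$ is rescaled to $[0,1]^2$, and the coordinates are exchanged if necessary, then $f$ becomes a horizon model with $H\lesssim1$. The tree and the functions $c$ depend only on the edges and on $\tau$.*

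**Lemma 4.4.** *Let $\alpha>1$ and $T\le\tau\le\tau_0$, where $\tau_0<1$ is small enough in terms of $\alpha$, $H$, and the bases. Let $c$ be defined on $[x_0,x_0+r]$, where $\tau\le r\le1$, with $|c'|\le3/2$ and $\|c'\|_{\mathbf C^{\alpha-1}}\le H$. There is an admissible flow $g$ with $O(1+r\tau^{-q})$ parameters such that*
$$g(x_0)=c(x_0),\qquad|g'-c'|\le1/2,\qquad|g-c|\lesssim\tau^{2-q}.$$

**Lemma 4.5.** *If $\alpha=1$, the separable wavelet basis $\mathcal W$ of $[0,1]^2$ satisfies $E_T(f,\mathcal W)\lesssim AT$ for every $T>0$.*

*Proof of Proposition 4.2.* For $\alpha=1$, take $\mathcal F=\mathcal W$. For $\alpha>1$, put $\tau=T/\min(1,A)$. We construct a frame with
$$\mathcal L(f,T,\mathcal F)\lesssim T^2\tau^{-q}+A^qT^{2-q}+A_1^2\tau^{2-q}. \tag{4.2}$$
This is enough, because $A_f^q=\max(A^q,A_1^2)$. If $A\ge1$, then $\tau=T$ and each term is at most $A_f^qT^{2-q}$. If $A<1$, then $\tau=T/A$ and each term is $O(A^qT^{2-q})$.

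If $\tau>\tau_0$, take $\mathcal F=\mathcal W$. It has no geometric parameters, so $\mathcal L\le\|f\|_{\mathbf L^2([0,1]^2)}^2\lesssim A_1^2$, and (4.2) holds.

If $\tau\le\tau_0$, take the quadtree of Lemma 4.3, which is allowed because $\tau>T^2$. Give the $O(1)$ leaves of width less than $2\tau$ their wavelet bases. Each of them contributes
$$E_T(f,\mathcal B_i)\le\|f\|_{\mathbf L^2(\Omega_i)}^2\lesssim A_1^2\tau^2 .$$

Give every other leaf the flow of Lemma 4.4. Rescaling a leaf of width $r\le1$ to unit size divides the inner products, the blurring scale, and $g-c$ by $r$. It does not increase $A$ or $A_1$. Theorem 3.2, with threshold $T/r$, therefore gives
$$E_T(f,\mathcal B_i)\lesssim r^2\Big(A^q(T/r)^{2-q}+A_1^2\,\tau^{2-q}/r\Big)=r^qA^qT^{2-q}+rA_1^2\tau^{2-q}.$$
There are $O(1)$ leaves of each dyadic width, so $\sum_ir_i\le\sum_ir_i^q\lesssim1$. This yields the last two terms of (4.2). The first term comes from
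$$M_S+M_G\lesssim\sum_{\substack{r\text{ dyadic}\\ \tau\le r\le1}}(1+r\tau^{-q})\lesssim\tau^{-q}.\qquad\square$$

When the sides of $[0,1]^2$ belong to $\Gamma$, the bands of this frame stay inside the square (see the end of Appendix B.1). In that case the theorem also holds if $f$ is set to zero outside the square before its coefficients are computed.

## Appendix A. Proof of the lemma for Theorem 3.2

*Proof of Lemma 3.3.* Call a function *controlled* on a set if its derivatives of order at most $m$ are $O(1)$ and are Hölder of exponent $\alpha-m$, with constants $O(1)$, for all pairs of points of the set. On a convex set, this means that its $\mathbf C^\alpha$ norm is $O(1)$. Products and averages of controlled functions are controlled. By the chain rule, so is $u\circ\Phi$ on a convex set, provided that $u$ is controlled on the range of $\Phi$ and that the first derivatives of $\Phi$ are bounded in $\mathbf C^{\alpha-1}$.

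We already know that $|F|\lesssim1$. For $s>0$, putting the derivatives on $h$ gives $[f]_\alpha\lesssim s^{-\alpha}$, which implies the second bound in (iii). For $s\ge1$, the same computation shows that $f$ is controlled on the plane. Then $F$ is controlled on $R$ and all the claims follow. From now on $s<1$.

Let $U^+$ and $U^-$ be the parts of $U=[-1,2]\times[-7,8]$ strictly above and strictly below the graph of $c$. Join two points $(x,y)$ and $(x',y')$ of $U^+$ by going up to the height $\max(y,y')+2|x-x'|$, then across, then down. These three segments lie in $\Omega^*$, avoid the graph, and have total length comparable to the distance between the points. Hence $\tilde f$ is controlled on $U^+$, and likewise on $U^-$. In particular, for $v\ne0$, the function
$$G(x,v)=\tilde f(x,c(x)+v)$$
is controlled in $x$ on any interval over which its argument stays in $U$.

If $s=0$, then $F=G$, and (i) and (ii) follow by composition. Let $0<s<1$. Then
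$$F(x,y)=\iint_{[-1,1]^2}\tilde f\big(x-su,\ y+c(x)-sv\big)\,h_1(u,v)\,du\,dv . \tag{A.1}$$
The height of the argument of $\tilde f$ above the graph differs from $y$ by at most $5s/2$. For $\pm y>3s$, this argument therefore stays in $U^\pm$, which proves (i).

For the other claims, set
$$d_u(x)=\frac{c(x)-c(x-su)}s=\int_0^uc'(x-sz)\,dz .$$
The integral gives the first two of the following bounds, and the difference quotient gives the last two:
$$|d_u|\le3/2,\qquad\|d_u\|_{\mathbf C^{\alpha-1}}\lesssim1,\qquad|d_u^{(m)}|\lesssim s^{\alpha-m-1},\qquad[d_u]_\alpha\lesssim s^{-1}.$$
Following [8, (A.70)], substitute $v=w+d_u(x)$ in (A.1):
$$F(x,y)=\int_{-1}^1\int_{-5/2}^{5/2}G(x-su,\ y-sw)\;h_1\big(u,\ w+d_u(x)\big)\,dw\,du . \tag{A.2}$$
Here $\tilde f$ is evaluated only in $U$. For almost every $w$, the first factor is thus controlled in $x$, and in particular Lipschitz. The second factor is Hölder of exponent $\varepsilon$ with a bounded constant, because $d_u$ is. This proves (ii).

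Finally, put $x=\lambda X$ with $\lambda=s^{1/\alpha}\in[s,1]$. Since
$$\lambda^ms^{\alpha-m-1}\le\lambda^\alpha s^{-1}=1,$$
the function $X\mapsto d_u(\lambda X)$ is controlled. Both factors in (A.2) are then controlled as functions of $X$, and so is $F(\lambda X,y)$. Hence $[F(\cdot,y)]_\alpha\lesssim\lambda^{-\alpha}=s^{-1}$. $\square$

## Appendix B. Proofs of the lemmas for Theorem 4.1

### B.1. Lemma 4.3: The squares

*Proof of Lemma 4.3.* The edge curves are locally injective and nontangential intersections are isolated. By compactness, there are finitely many intersections. Cut the curves at these points, and then into short pieces. This writes $\Gamma$ as a finite union of arcs that meet only at endpoints. Each arc is the graph, over one of the axes, of a $\mathbf C^\alpha$ function with slope at most $3/2$ in modulus. Two arcs with a common endpoint leave it in different directions.

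Let $Z$ be the finite set of endpoints. There is $\mu>0$ such that
$$|z-z'|\ge\mu\operatorname{dist}(z,Z)\qquad\text{for }z,z'\text{ on different arcs}. \tag{B.1}$$
Otherwise there would be sequences $z_k$ and $z_k'$, on two fixed arcs, with $|z_k-z_k'|/\operatorname{dist}(z_k,Z)\to0$. Along a subsequence they converge to a common endpoint $\zeta$, and $|z_k-z'_k|=o(|z_k-\zeta|)$. The two arcs would then leave $\zeta$ in the same direction.

Starting from $[0,1]^2$, split a square $Q$ of width $r$ exactly when
$$r\ge2\tau\quad\text{and}\quad\operatorname{dist}(Q,Z)\le K_0r,$$
where $K_0$ is a large constant. Since $Z$ is finite, $O(1)$ squares of each width are split. The tree thus has $O(1)$ nodes of each width, and all widths are at least $\tau$.

Let $Q$ be a leaf of width $r\ge2\tau$, so that $\operatorname{dist}(Q,Z)>K_0r$. Let $Q^*$ be the concentric square of width $31r$. For $K_0$ large, (B.1) shows that at most one arc meets $Q^*$. Such an arc is a graph over the full width of $Q^*$, since otherwise the slope bound would place one of its endpoints within $100r$ of $Q$. Take $c$ to be its graph function. If no arc meets $Q^*$, take $c$ constant. Rescaling replaces $c'$ by $c'(x_0+r\,\cdot)$, which does not increase the $\mathbf C^{\alpha-1}$ norm. $\square$

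Suppose that the sides of $[0,1]^2$ belong to $\Gamma$. If $Q^*$ meets a side, then $c$ is constant. The flow constructed below is then constant as well, and its band is $Q$. Otherwise the band lies in $Q^*\subset[0,1]^2$.

### B.2. Lemma 4.4: The flows

*Proof of Lemma 4.4.* We may assume that $c(x_0)=0$, so that $|c|\le2r$. Let $\kappa$ be the largest scale $rt$ not exceeding $\tau^q$. Then $\kappa\gtrsim\min(r,\tau^q)\ge\tau$. Hence there are $O(1+r\tau^{-q})$ functions $\theta_{\kappa,k}$, and $\kappa\ge T^2$ if $\tau_0$ is small.

Project $c$ onto the span of these functions, and round each coefficient toward zero to a multiple of $T^2$. Call the result $g_0$. Its coefficients are at most $C_\theta r$ in modulus.

Fix $x$, and let $\pi$ be the Taylor polynomial of $c$ at $x$ of degree $m\ge1$. The projection reproduces $\pi$, and $|c-\pi|\lesssim\kappa^\alpha$ on every support that contains $x$. The corresponding coefficients of $g_0-\pi$ are thus $O(\kappa^\alpha+T^2)$, and there are $O(1)$ of them. It follows that
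$$|g_0-c|(x)\lesssim\kappa^\alpha+T^2\lesssim\tau^{2-q},\qquad|g_0'-c'|(x)\lesssim\kappa^{\alpha-1}+T^2/\kappa\lesssim\tau^{q(\alpha-1)}+\tau .$$
For $\tau_0$ small, the second bound gives $|g_0'-c'|\le1/2$, and hence $|g_0'|\le2$. Take $g=g_0-g_0(x_0)$. $\square$

### B.3. Lemma 4.5: The case $\alpha=1$

This case belongs to the theory of wavelet approximation of functions of bounded variation [3]. For the present model a direct count suffices.

*Proof of Lemma 4.5.* The $O(1)$ coarse scaling functions contribute $O(\min(A^2,T^2))$, which is $O(AT)$. A separable wavelet of scale $t$ has mean zero and $\mathbf L^1$ norm $O(t)$, and it is supported in a rectangle of diameter $O(t)$. There are two classes of wavelets at each scale.

- If the rectangle is at distance more than $2s$ from $\Gamma$, then $f$ is $O(A)$-Lipschitz on it. There are $O(t^{-2})$ such wavelets, and their coefficients are $O(At^2)$. For this class put $\sigma_t=1$.
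- For the other wavelets put $\sigma_t=\min(1,\max(s,t))$. Since $\Gamma$ consists of finitely many curves of finite length, there are $O(\sigma_tt^{-2})$ of them. The function $f$ is $O(A)$, and it is $O(A/s)$-Lipschitz if $s>0$. Their coefficients are therefore $O(At^2/\sigma_t)$.

At scale $t$, each class contributes at most a constant times
$$\frac{\sigma_t}{t^2}\min\Big(\frac{A^2t^4}{\sigma_t^2},\,T^2\Big)=AT\min(z_t,z_t^{-1}),\qquad z_t=\frac{At^2}{\sigma_tT}.$$
Since $z_{t/2}\le z_t/2$, the sum over all scales is $O(AT)$. $\square$
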